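# Diffusion Entropy Determines the Optimal Weighted InfoNCE Loss in Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A weighted InfoNCE objective reaches its entropic lower bound only when its weights encode distances that fit exactly in the latent space. Most weights do not, including the sparse graphs of self-supervised learning. We give a formula for the optimum that holds for every weight matrix. Let $H_i(t)$ be the entropy at time $t$ of the random walk on the weights started at sample $i$. For $n$ samples embedded in $\mathbb R^q$ with Euclidean similarity, the optimal loss is

$$\frac1n\sum_{i=1}^n\max_{t\ge1}\Big[H_i(t)-\frac q2\log t\Big]\ \pm\ O(q\log\log n).$$

The order of the error cannot be improved, and a similar formula holds for cosine similarity. The value is achieved by a random projection of one explicit dissimilarity matrix. The formula also determines, on average and to the same precision, the per-sample loss and the local density of every minimizer. Finally, when the anchor is counted among the negatives, a convex program determines the Euclidean optimum within $q/2+\log\log n+O(1)$ nats.

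## 1 Introduction

Contrastive learning (CL) turns a graph of similarities into a geometry. Its supervised, weakly supervised and self-supervised variants differ in the graph, but share one objective: the weighted InfoNCE loss. Stochastic Neighbor Embedding (SNE) [1] minimizes the same objective.

Vock, Duchesnay and Dufumier [2] showed that this loss is at least the mean entropy of the rows of the weight matrix, with equality exactly when a Distance Geometry Problem is solved. This describes the optimum when the weights are realizable. Apart from the block weights of SupCon, it gives no estimate of the optimum when they are not, for instance when the labels have more dimensions than the embedding. They also leave open the self-supervised case, in which no target dissimilarity is given. So we ask: *for arbitrary weights, how small can the loss be in dimension $q$, and which geometry achieves it?*

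We answer this question to leading order in low dimension. The entropic lower bound looks at one step of the random walk on the weights. The optimum is obtained by looking at all times $t$ and subtracting $\frac q2\log t$, the entropy that a diffusion can gain in $\mathbb R^q$.

Our contributions are as follows.

- We prove a formula for the optimal loss, for all weights and both standard similarities (Theorem 3.3). Its error has optimal order (Proposition 3.9).
- We construct a dissimilarity matrix, independent of $q$, whose random projections achieve the formula (Theorem 3.5).
- We show that all minimizers share the same coarse local structure (Theorem 3.6).
- We give a convex program with a smaller, explicit error (Theorem 3.7), and a spectral formula for homogeneous weights (Corollary 3.8).

## 2 Related Work

**Optima of contrastive losses.** Exact optima are known for class labels when the dimension is large enough [2, 3], for realizable continuous labels [2], and for matched spherical latent models [4]. Wang and Isola [5] split the population loss into alignment and uniformity. Results with a dimension constraint and general data often replace the loss by a quadratic or Gaussian surrogate [6, 7]. Linear Gaussian models reduce to low-rank matrix approximation [8].

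**Neighbor embeddings.** Guarantees for t-SNE mostly concern clustered inputs [9]. Recent work derives continuum limits for SNE and t-SNE [10], and lower bounds on the t-SNE objective for particular data [11]. We know of no earlier formula for the optimal SNE loss on arbitrary inputs, nor of a comparable approximation guarantee.

**Random walks and metric embeddings.** Our proofs use several existing ideas.

- The displacement bound (3) is Ball's Markov type inequality [12].
- Controlling the distance between transition laws by entropy growth comes from the study of random walks on groups and graphs [13, 14]. Distances between transition laws also underlie diffusion maps and PHATE [15, 16].
- Spreading points in Hilbert space and then projecting at random is a method from graph layout [17]. Its analysis here resembles the dimension profiles of fractal geometry [18].
- Lemma B.1 is a variant of Lee's uniformization of sphere packings [19]. We prove it directly, because we need long edges and the dependence on the dimension.
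- Lemma D.1 is a conditional form of Gaussian extremality for entropic self-transport; see [20, 21].

## 3 Analysis of Weighted Contrastive Learning in Fixed Dimension

### 3.1 Formulation

**Problem setup.** Let $W=(w_{ij})$ be a symmetric nonnegative $n\times n$ matrix, $n\ge3$, with a positive off-diagonal entry in every row. Put $p_{ii}=0$ and $p_{ij}=w_{ij}/\sum_{k\ne i}w_{ik}$ for $j\ne i$. We write

$$\overline a=\frac1n\sum_i a_i,\qquad \Lambda=1+\log n .$$

The letter $C$ denotes absolute constants, which may change from line to line.

An embedding is a tuple $Z=(z_1,\dots,z_n)$ of points in a latent space $\mathcal M$ of dimension $m$. Put $d_{ij}=\|z_i-z_j\|^2$. There are two cases.

- *Euclidean similarity.* Here $\mathcal M=\mathbb R^q$ and $m=q$. We set $\tau=0$ and $R=\infty$.
- *Cosine similarity* at temperature $\tau\in(0,1]$. Here $\mathcal M$ is the sphere of radius $R=(2\tau)^{-1/2}$ in $\mathbb R^q$, and $m=q-1\ge1$. Then $\cos(z_i,z_j)/\tau=1/\tau-d_{ij}$.

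**Definition 3.1 ($w$-InfoNCE loss).** The loss is $\mathcal L(Z)=\overline{\ell}$, where

$$\ell_i=\sum_j p_{ij}d_{ij}+\log\sum_{k\ne i}e^{-d_{ik}}.$$

The *anchor-inclusive* loss $\mathcal L^\circ\ge\mathcal L$ is obtained by including $k=i$ in the last sum.

The loss $\mathcal L$ is exactly that of [2]. The quantity $\mathcal L^\circ-\log n$ is the population InfoNCE loss [5] with negatives drawn uniformly from the samples. For a symmetric matrix $D$ we define the *attraction*

$$\mathcal E(D)=\frac1n\sum_{i,j}p_{ij}D_{ij}.$$

We write $\mathcal E(u)$ when $D_{ij}=\|u_i-u_j\|^2$.

### 3.2 The entropic formula

Let $c_{ij}=(p_{ij}+p_{ji})/2$, let $(\Delta f)_i=\sum_jc_{ij}(f_i-f_j)$, and let $K_t=e^{-t\Delta}$. Thus $K_t$ is the symmetric transition matrix of the walk with jump rates $c_{ij}$.

**Definition 3.2 (Diffusion entropy).** Let $H_i(t)$ be the Shannon entropy of $K_t(i,\cdot)$. Define

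$$h_i=\max\Big\{\ \max_{t\ge1}\Big[H_i(t)-\frac m2\log t\Big],\ \ \log\big(n\tau^{m/2}\big)\Big\}\in[0,\log n].$$

The second term is absent in the Euclidean case.

**Theorem 3.3 (Optimal loss).** *For all weights, all dimensions and both similarities,*

$$\overline h-Cm\log\Lambda\ \le\ \inf_Z\mathcal L(Z)\ \le\ \inf_Z\mathcal L^\circ(Z)\ \le\ \overline h+Cm\log\Lambda .$$

The two bounds are proved in Appendices A and B. The optimum lies between $0$ and $\log n$. The error is $o(\log n)$ whenever $q=o(\log n/\log\log n)$.

The intuition is as follows. By time $t$, the walk has spread over about $e^{H_i(t)}$ samples. An embedding with small attraction keeps them within distance about $\sqrt t$, where there is room for only $t^{m/2}$ unit cells. So about $e^{H_i(t)}t^{-m/2}$ samples share a cell. The sphere, in addition, has only about $\tau^{-m/2}$ cells in total. The theorem says that these are the only obstructions at leading order.

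### 3.3 The implicit dissimilarity matrix

Recall that a Euclidean Distance Matrix (EDM) is the matrix of squared distances of a Euclidean configuration, in any dimension. EDMs form a closed convex cone.

**Definition 3.4.** The *diffusion dissimilarity* of $W$ is the EDM

$$D^*_{ij}=\int_0^{n^2}\eta_t(i,j)\,dt,\qquad \eta_t(i,j)=\sum_k\Big(\sqrt{K_t(i,k)}-\sqrt{K_t(j,k)}\Big)^2 .$$

**Theorem 3.5 (Explicit embedding).** *Let $v_1,\dots,v_n\in\mathbb R^n$ realize $D^*$, and let $g_1,g_2,\dots$ be independent standard Gaussian vectors. For Euclidean similarity and every $q$, the embedding*

$$z_i=\sqrt{2/\Lambda}\,\big(\langle g_1,v_i\rangle,\dots,\langle g_q,v_i\rangle\big)$$

*satisfies $\mathbb E\,\mathcal L^\circ(Z)\le\overline h+(q+2)(\log\Lambda+2)$.*

For cosine similarity, we fold the same coordinates onto the sphere (Appendix A).

**Practical implications.** Every augmentation graph comes with a target geometry $D^*$, even when $-\log w_{ij}$ is infinite or far from Euclidean. Moreover, the coordinates above do not depend on $q$. Requiring the embeddings to be nested across dimensions therefore costs nothing at leading order.

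### 3.4 Structure of the optimal embeddings

Minimizers need not be unique, but some of their local statistics are nearly forced. Let $\nu_i=\#\{k:d_{ik}\le4\}$ count the samples near $z_i$, including $i$ itself.

**Theorem 3.6 (Local structure).**

1. *If $Z$ is within $1$ of the infimum of either $\mathcal L$ or $\mathcal L^\circ$, then*
$$\overline{|\ell-h|}+\overline{|\log\nu-h|}\le Cm\log\Lambda .$$
2. *Suppose the similarity is Euclidean and $Z$ is within $1$ of the infimum of $\mathcal L^\circ$. Let $t_i$ maximize $H_i(t)-\frac m2\log t$ over $t\in\{1,2,4,\dots\}$. Define the radius $r_i$ by*
$$\log r_i=\sum_jK_{t_i}(i,j)\log\sqrt{1+d_{ij}} .$$
*Then $\frac1n\sum_i\big|\log (r_i/\sqrt{t_i})\big|\le C\log\Lambda$.*

So a typical sample is confused with about $e^{h_i}$ others. In the setting of part 2, its diffusion neighborhood at time $t_i$ is drawn with radius about $\sqrt{t_i}$. The proof is in Appendix C.

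### 3.5 A convex program

For Euclidean similarity, define the following function on all EDMs, with no rank constraint:

$$\mathcal R_q(D)=\mathcal E(D)+\frac1n\sum_i\log\sum_{k=1}^n\Big(1+\frac{2D_{ik}}q\Big)^{-q/2}.$$

Let $G=\log n-\inf\mathcal L^\circ\in[0,\log n]$ be the largest possible gain over a constant embedding.

**Theorem 3.7 (Convex program).** *The function $\mathcal R_q$ is strictly convex. It has a unique minimizer if the graph of $W$ is connected. Moreover,*

$$0\ \le\ \inf\mathcal R_q-\inf\mathcal L^\circ\ \le\ \min\Big\{\frac q2+\log(1+G)+2,\ \ \frac{1+\log^2(nq)}q\Big\}.$$

*If $(v_i)$ realizes $D$ and $z_i=q^{-1/2}(\langle g_a,v_i\rangle)_{a\le q}$, then $\mathbb E\,\mathcal L^\circ(Z)\le\mathcal R_q(D)$.*

The proof is in Appendix D. In the plane, one convex program followed by one random projection has expected excess loss at most $\log\Lambda+3$ on every input, plus the solver's tolerance.

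### 3.6 Homogeneous weights and sharpness

Call $W$ *homogeneous* if the permutations that preserve it act transitively on the samples. Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\Delta$.

**Corollary 3.8 (Spectral formula).** *For homogeneous weights and Euclidean similarity,*

$$\Big|\inf\mathcal L-\log\max_{1\le k<n}\Big(\frac nk\,\lambda_{k+1}^{q/2}\Big)\Big|\le Cq\log\Lambda .$$

The optimal loss thus measures the largest excess over the $q$-dimensional Weyl law $\lambda_{k+1}\approx(k/n)^{2/q}$. By contrast, the optimum of the spectral contrastive loss [6] depends only on the first $q$ eigenvalues.

**Proposition 3.9 (Sharpness).** *There are weight matrices with $n$ arbitrarily large such that, for Euclidean similarity and all $q\le\log n/\log\log n$,*

$$\inf\mathcal L\ge\overline h+\frac q2\log\log n-Cq .$$

Both statements are proved in Appendix E.

## 4 Examples

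### 4.1 SupCon with many imbalanced classes

Suppose sample $i$ lies in a class of size $n_i\ge2$. The law $K_t(i,\cdot)$ is a mixture of a point mass and the uniform law on that class. Concavity of entropy gives $(1-e^{-t})\log n_i\le H_i(t)\le\log n_i$. Taking $t=\Lambda$ in Theorem 3.3, we get for cosine similarity

$$\inf\mathcal L=\frac1n\sum_i\log\max\{n_i,\ n\tau^{(q-1)/2}\}\pm O(q\log\Lambda).$$

This holds for any number of classes and any imbalance. Up to the stated error, $n\tau^{(q-1)/2}$ is the smallest class size that the embedding can resolve.

### 4.2 More label dimensions than latent dimensions

Take nearest-neighbor weights on the label torus $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_k}$, where $n_1\ge\dots\ge n_k\ge3$ and $k>q$ is fixed. The coordinates of the walk are independent, so

$$H_i(t)=\sum_a\log\min\{\sqrt t,n_a\}+O_k(1)\qquad(t\ge1).$$

The maximum in Definition 3.2 is reached, up to $O_k(1)$, at $\sqrt t=n_{q+1}$. The Euclidean optimum is therefore $\sum_{a>q}\log n_a\pm O_k(\log\Lambda)$. At leading order, no embedding improves on keeping the $q$ longest factors.

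### 4.3 The cost of the $y$-Aware inconsistency

Euclidean label weights are generally not realizable with cosine similarity [2]. Theorem 3.3 quantifies the cost, for any weights. Compute $h_i$ for Euclidean similarity in $\mathbb R^m$. Switching to cosine similarity in $\mathbb R^{m+1}$ changes the optimum by

$$\frac1n\sum_i\big(\log(n\tau^{m/2})-h_i\big)_+\pm O(m\log\Lambda).$$

At leading order, the sphere matters only through its dimension and its volume.

## 5 Discussion and Open Problems

In low dimension, the optimum of weighted InfoNCE is governed by the entropy growth of a random walk. This holds with no assumption of realizability, cluster structure or smoothness.

**Limitations.** Our results are approximate and concern free embeddings. Theorem 3.3 is informative when $q\log\log n$ is small compared with the quantity being estimated. At typical SimCLR temperatures its error exceeds the whole gain over a constant embedding. Theorem 3.7 is more precise, but covers only the Euclidean anchor-inclusive loss.

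Two questions remain. Can an efficient algorithm achieve an error independent of $n$ in fixed dimension? Does gradient descent reach the value $\overline h$ up to the error of Theorem 3.3?

## Appendix A. Upper bound

We use two standard facts. The entropy $H_i(t)$ is nondecreasing in $t$, because $K_t$ is a doubly stochastic semigroup. The squared Hellinger distance $\eta_t(i,j)$ is nonincreasing in $t$, by data processing.

### A.1 The diffusion dissimilarity

**Lemma A.1.** *We have $\mathcal E(D^*)\le\frac12\log n$. For every $i$ and every $t\ge1$,*

$$\#\{j:4\Lambda D^*_{ij}\le t\}\le4e\Lambda\,e^{h_i}\,t^{m/2}.$$

*Proof.* Fix $k$ and $t>0$, and put $a_i=K_t(i,k)$. These numbers are positive on the connected component of $k$ and vanish elsewhere. Summing over that component,

$$H_k'(t)=\frac12\sum_{i,j}c_{ij}(a_i-a_j)(\log a_i-\log a_j)\ge2\sum_{i,j}c_{ij}\big(\sqrt{a_i}-\sqrt{a_j}\big)^2 .$$

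Here we used $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$. Averaging over $k$ gives $\overline{H'(t)}\ge2\mathcal E(\eta_t)$. Since $0\le H_k\le\log n$, integration proves the first claim.

The second claim is trivial for $t>n^2$, because then $t^{m/2}>n$. Let $t\le n^2$, and put

$$H=H_i(t),\qquad S=\{k:K_t(i,k)\ge e^{-H-1}\}.$$

Then $|S|\le e^{H+1}$. Markov's inequality applied to $-\log K_t(i,\cdot)$ gives $K_t(i,S)\ge1/(H+1)\ge1/\Lambda$.

Suppose $4\Lambda D^*_{ij}\le t$. Since $D^*_{ij}\ge t\,\eta_t(i,j)$, we have $\eta_t(i,j)\le1/(4\Lambda)$. The triangle inequality in $\ell_2(S)$ gives

$$\sqrt{K_t(j,S)}\ge\sqrt{K_t(i,S)}-\sqrt{\eta_t(i,j)}\ge\frac1{2\sqrt\Lambda}.$$

As $\sum_jK_t(j,S)=|S|$, there are at most $4\Lambda e^{H+1}$ such $j$. Finally, $e^H\le e^{h_i}t^{m/2}$. ∎

### A.2 Random projection

**Lemma A.2.** *Let $D$ be an EDM realized by $(v_i)$, with $\mathcal E(D)\le\kappa$ for some $\kappa\ge1$. Suppose that*

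$$\#\{j:D_{ij}\le t\}\le M_i\,t^{m/2}\qquad\text{for all } i \text{ and all } t\ge1 .$$

1. *The Euclidean embedding $x_i=\kappa^{-1/2}(\langle g_a,v_i\rangle)_{a\le m}$ satisfies*
$$\mathbb E\,\mathcal L^\circ\le\overline{\log M}+\tfrac m2\log\kappa+m+\log\Lambda .$$
2. *For cosine similarity, some random embedding satisfies*
$$\mathbb E\,\mathcal L^\circ\le\overline{\log\max\{M,n\tau^{m/2}\}}+\tfrac m2\log(m\kappa)+Cm+\log\Lambda .$$

*Proof.* (1) The expected attraction is at most $m$. In each coordinate,

$$\mathbb E\,e^{-(x_{ia}-x_{ja})^2}=(1+2D_{ij}/\kappa)^{-1/2}\le\big(\kappa/\max\{1,D_{ij}\}\big)^{1/2}.$$

Fix $i$ and sort the numbers $\max\{1,D_{ij}\}$ as $t_1\le\dots\le t_n$. By assumption, $k\le M_it_k^{m/2}$. Hence

$$\sum_j(1+2D_{ij}/\kappa)^{-m/2}\le\kappa^{m/2}M_i\sum_{k\le n}\frac1k\le\kappa^{m/2}M_i\Lambda. \tag{1}$$

Jensen's inequality for the logarithm proves the claim.

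(2) Put $b=R/\sqrt{2m}=(4m\tau)^{-1/2}$. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[0,2b]$. Define

$$y_{ia}=\operatorname{dist}(x_{ia}+\xi_a,2b\mathbb Z),\qquad z_i=\big(y_i,\sqrt{R^2-\|y_i\|^2}\big).$$

The folding $x\mapsto y$ is 1-Lipschitz. Since $\|y_i\|\le R/\sqrt2$, the lift $y\mapsto z$ multiplies squared distances by a factor in $[1,2]$. So the expected attraction is at most $2m$.

The number $|y_{ia}-y_{ja}|$ is the smaller of the distances from $x_{ia}-x_{ja}$ and from $x_{ia}+x_{ja}+2\xi_a$ to $2b\mathbb Z$. The latter variable is uniform modulo $2b$. Put $f(s)=\mathbb E\,e^{-(x_{ia}-x_{ja}-s)^2}$. This function is even, decreases on $[0,\infty)$, and has integral $\sqrt\pi$. Therefore

$$\mathbb E\,e^{-(y_{ia}-y_{ja})^2}\le\sum_{k\in\mathbb Z}f(2bk)+\frac{\sqrt\pi}{2b}\le(1+2D_{ij}/\kappa)^{-1/2}+\sqrt{4\pi m\tau}.$$

The coordinates are independent, so (1) gives

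$$\mathbb E\sum_je^{-d_{ij}}\le2^m\big(\kappa^{m/2}M_i\Lambda+(4\pi m)^{m/2}n\tau^{m/2}\big).$$

Jensen's inequality again finishes the proof. ∎

*Proof of Theorem 3.5 and of the upper bound in Theorem 3.3.* By Lemma A.1, we can apply Lemma A.2 with

$$D=4\Lambda D^*,\qquad \kappa=2\Lambda^2,\qquad M_i=4e\Lambda e^{h_i}.$$

Part 1 gives Theorem 3.5. Part 2 gives the cosine bound when $m\le\Lambda$. When $m>\Lambda$, the constant embedding suffices, since it has $\mathcal L^\circ=\log n$. ∎

## Appendix B. Lower bound

Put $\delta_i=\min_{k\ne i}d_{ik}$, and split $\ell_i=A_i+B_i$, where

$$A_i=\sum_jp_{ij}(d_{ij}-\delta_i)\ge0,\qquad B_i=\log\sum_{k\ne i}e^{-(d_{ik}-\delta_i)}\ge0 .$$

Since $\nu_i\le1+e^{4+B_i}$, we have

$$\log\nu_i\le\ell_i+5. \tag{2}$$

A small value of $\mathcal L$ controls $\overline A$. It does not control $\mathcal E(Z)$, because the $\delta_i$ can be arbitrarily large. We first remove these local scales.

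### B.1 Uniformization

**Lemma B.1.** *For every embedding $Z$, there are a partition of the samples into cells and Euclidean points $u_i$, constant on each cell, with the following properties.*

1. *If $i$ and $k$ share a cell, then $d_{ik}\le4$. For cosine similarity there are at most $C^m\tau^{-m/2}$ cells.*
2. *For all $j$ and $r\ge0$, at most $C^m(1+r)^m$ cells have their point within distance $r$ of $u_j$.*
3. *$\mathcal E(u)\le C\Lambda^4(1+\overline A)$.*

*Proof.* Write $|xy|$ for geodesic distance in $\mathcal M$, and $B(x,r)$ for open geodesic balls. Normalize volume so that the unit ball of $\mathbb R^m$ has volume one. Then

$$(2/\pi)^m\min\{r,R\}^m\le\operatorname{vol}B(x,r)\le\pi^m\min\{r,R\}^m .$$

This gives the *packing bound*: an $\varepsilon$-separated subset of a closed ball of radius $r$ has at most $C^m(1+r/\varepsilon)^m$ points.

Let $N$ be a maximal 1-separated subset of $\{z_1,\dots,z_n\}$. Assign to each $i$ a point $\pi(i)\in N$ at distance less than $1$ from $z_i$. The cells are the fibers of this assignment. Property 1 follows from the triangle inequality and the packing bound.

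Let $\rho_i=\min_{k\ne i}|z_iz_k|$. We construct a map $F$ from $\mathcal M$ to a metric space with three properties.

- (a) $F$ is $C\Lambda$-Lipschitz.
- (b) The numbers $O_i=\sup_{|xz_i|\le\rho_i}\operatorname{dist}(F(x),F(z_i))$ satisfy $\overline{O^2}\le C\Lambda$.
- (c) Every nonempty $T\subseteq N$ satisfies $|T|\le C^m(1+\operatorname{diam}F(T))^m$.

If $|N|=1$, take $F$ constant.

If $m=1$, send consecutive points of $N$ to consecutive integers, on a line or on a circle of length $|N|$. Interpolate at constant speed between them, and extend by constants on unbounded intervals. This map is 1-Lipschitz and satisfies (c). Also $O_i\le1$, because $B(z_i,\rho_i)$ contains no point of $N$ other than possibly $z_i$.

Now let $m\ge2$. For $a\in N$, let $r_k(a)$ be the distance from $a$ to its $k$-th nearest point of $N$, counting $a$ as the first. For $k\in\{2,4,8,\dots\}$ with $k\le|N|$, define

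$$\phi_{a,k}(x)=\min\{|xa|/r_k(a),\,3\}.$$

Let $F=(\phi_{a,k})_{a,k}$, with the $\ell_m$ norm. There are at most $2\Lambda$ values of $k$, and every radius $r_k(a)$ is at least $1$.

*Proof of (a).* The function $\phi_{a,k}$ is constant near $x$ unless $|xa|\le3r_k(a)$. In that case $r_k(a)\ge(1+|xa|)/4$. By the packing bound, if $a$ is the $j$-th nearest point of $N$ to $x$, then $j\le C^m(1+|xa|)^m$. So the $m$-th power of the local Lipschitz constant of $F$ at $x$ is at most

$$2\Lambda\sum_{a\in N}\Big(\frac4{1+|xa|}\Big)^m\le C^m\Lambda^2 .$$

Integrating along geodesics gives (a).

*Proof of (b).* Suppose $x$ lies in both $B(z_i,\rho_i)$ and $B(z_j,\rho_j)$, with $i\ne j$. Then $z_iz_j$ is strictly the longest side of the Euclidean triangle $xz_iz_j$, so the angle at $x$ exceeds $60^\circ$. At most $3^{m+1}$ unit vectors in $\mathbb R^{m+1}$ can be pairwise at distance greater than $1$. Hence each point of $\mathcal M$ lies in at most $3^{m+1}$ of these balls.

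Fix one coordinate $\phi$, with center $a$ and radius $r$. Put $b_i=\min\{\rho_i,r\}$ and

$$o_i=\sup_{|xz_i|\le\rho_i}|\phi(x)-\phi(z_i)|\le3b_i/r .$$

If $o_i>0$, some point $x$ satisfies $|xz_i|\le\rho_i$ and $|xa|<3r$. Move from $x$ toward $z_i$ by $\min\{b_i,|xz_i|\}$. The ball of radius $b_i$ around the resulting point lies in $B(z_i,\rho_i)\cap B(a,5r)$. Its volume is at least $C^{-m}b_i^m$, since $b_i\le\pi R$. The overlap bound now gives $\sum_io_i^m\le C^m$.

Summing over the at most $2n\Lambda$ coordinates yields $\overline{O^m}\le C^m\Lambda$. Since $m\ge2$, this implies (b).

*Proof of (c).* We first prove a claim: every $S\subseteq N$ of diameter $s>0$ contains a point $a$ with

$$r_k(a)\in[s/2,\,3s/2]\quad\text{for some admissible }k .$$

Take $a,a'\in S$ at distance $s$. The balls $B(a,s/2)$ and $B(a',s/2)$ are disjoint. Name the points so that the first ball contains $j\ge1$ points of $N$ and the second contains at least $j$. Then $B(a,3s/2)$ contains at least $2j$ points of $N$. A power of two $k\in(j,2j]$ proves the claim.

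Let $T\subseteq N$ have diameter $s_0>0$. By the packing bound, $T$ is covered by $C^m$ subsets of diameter at most $s_0/5$. Let $T'$ be the largest of them. Of two points of $T$ at distance $s_0$, one is at distance at least $2s_0/5$ from $T'$. Call it $y'$.

Apply the claim to $T'$, delete the point it provides, and repeat until one point $y$ remains. Consider a deleted point $a$, with its radius $r=r_k(a)$ and the diameter $s\le s_0/5$ of the set from which it was deleted. Then

$$|ay|\le s\le2r,\qquad |ay'|-|ay|\ge s\ge2r/3 .$$

So $\phi_{a,k}(y')-\phi_{a,k}(y)\ge2/3$. Different deleted points give different coordinates. Therefore

$$\|F(y')-F(y)\|_m^m\ge(2/3)^m(|T'|-1),$$

which proves (c).

*Conclusion, for all $m$.* For $j\ne i$ we have

$$|z_iz_j|-\rho_i\le\tfrac\pi2\sqrt{d_{ij}-\delta_i}.$$

This is immediate in Euclidean space. On the sphere it follows from

$$\cos\theta_0-\cos\theta\ge2\sin^2\frac{\theta-\theta_0}2\ge\frac{2(\theta-\theta_0)^2}{\pi^2}\qquad(0\le\theta_0\le\theta\le\pi).$$

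Define the pseudometric $\varrho(i,j)=\operatorname{dist}(F(\pi(i)),F(\pi(j)))$. Split a geodesic from $z_i$ to $z_j$ at distance $\rho_i$ from $z_i$. By (a),

$$\varrho(i,j)\le O_i+C\Lambda\big(1+\sqrt{d_{ij}-\delta_i}\big).$$

With (b), this gives $\mathcal E(\varrho^2)\le C\Lambda^2(1+\overline A)$.

Bourgain's theorem [22] states that every pseudometric $\varrho$ on $n$ points admits Euclidean points $u_i$ with

$$\varrho(i,j)\le\|u_i-u_j\|\le C\Lambda\,\varrho(i,j).$$

These points are constant on cells. Property 2 follows from (c), and property 3 follows from the bound on $\mathcal E(\varrho^2)$. ∎

### B.2 Entropy forces crowding

**Lemma B.2.** *If $\mathcal L(Z)\le\Lambda$, then $\overline{(h-\log\nu)_+}\le Cm\log\Lambda$.*

*Proof.* For any Euclidean configuration $u$, written as a matrix with rows $u_i$, the inequality $I-K_t\preceq t\Delta$ gives

$$\frac1n\sum_{i,j}K_t(i,j)\|u_i-u_j\|^2=\frac2n\operatorname{tr}\big(u^\top(I-K_t)u\big)\le t\,\mathcal E(u). \tag{3}$$

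Let $\mathcal T$ be the set of powers of two in $[1,2n^2]$. Then $|\mathcal T|\le3\Lambda$, so

$$V_i(u):=\sum_{t\in\mathcal T}\frac1t\sum_jK_t(i,j)\|u_i-u_j\|^2\quad\text{satisfies}\quad\overline{V(u)}\le3\Lambda\,\mathcal E(u). \tag{4}$$

Take the cells and the points $u_i$ of Lemma B.1. For each $j$, order the cells by their distance to $u_j$, breaking ties arbitrarily. Let $\operatorname{rk}_j(i)$ be the position of the cell of $i$ in this order, and let $n_i\le\nu_i$ be the size of that cell. Put

$$Q_{ij}=\frac1{n_i\operatorname{rk}_j(i)},\qquad Q_i=\sum_jQ_{ij}.$$

For each $j$, the sum $\sum_iQ_{ij}$ is a harmonic sum, so it is at most $\Lambda$. Hence $\frac1n\sum_iQ_i\le\Lambda$.

By Gibbs' inequality, every probability vector $\mu$ has entropy

$$H(\mu)\le\sum_j\mu_j\log\frac{Q_i}{Q_{ij}}\le\log\nu_i+\log Q_i+\sum_j\mu_j\log\operatorname{rk}_j(i). \tag{5}$$

Take $\mu=K_t(i,\cdot)$ and use property 2:

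$$H_i(t)\le\log\nu_i+\log Q_i+Cm+\frac m2\sum_jK_t(i,j)\log\big(1+\|u_i-u_j\|^2\big). \tag{6}$$

For $t\in\mathcal T$, Jensen's inequality bounds the last sum by $\log t+\log(1+V_i(u))$.

Times $t>n^2$ do not attain the maximum in Definition 3.2. Rounding any other time up to $\mathcal T$ loses at most $\frac m2\log2$, since $H_i$ is nondecreasing. For cosine similarity, (5) with $\mu$ uniform and property 1 also give

$$\log(n\tau^{m/2})\le\log\nu_i+\log Q_i+Cm.$$

In both cases we conclude that

$$(h_i-\log\nu_i)_+\le\log(1+Q_i)+\frac m2\log(1+V_i(u))+Cm .$$

Since $\overline A\le\mathcal L(Z)\le\Lambda$, property 3 and (4) give $\overline{V(u)}\le C\Lambda^6$. Average over $i$ and apply Jensen's inequality. ∎

*Proof of the lower bound in Theorem 3.3.* The constant embedding has loss $\log(n-1)$, so we may assume $\mathcal L(Z)\le\Lambda$. By (2) and Lemma B.2,

$$\mathcal L(Z)\ge\overline{\log\nu}-5\ge\overline h-Cm\log\Lambda .\qquad∎$$

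## Appendix C. Structure of minimizers

*Proof of Theorem 3.6.* (1) Under either hypothesis, $\mathcal L(Z)\le\Lambda$ and $\mathcal L(Z)\le\overline h+Cm\log\Lambda$. Let $x$ be either $\ell$ or $\log\nu$. By (2) and Lemma B.2,

$$\overline x\le\mathcal L(Z)+5,\qquad\overline{(h-x)_+}\le Cm\log\Lambda .$$

The claim follows from the identity $\overline{|x-h|}=\overline x-\overline h+2\,\overline{(h-x)_+}$.

(2) We have $t_i\in\mathcal T$ and $\mathcal E(Z)\le\mathcal L^\circ(Z)\le\Lambda$. Jensen's inequality gives $r_i^2\le t_i(1+V_i(Z))$. By (4), the positive part of $\log(r_i/\sqrt{t_i})$ has mean at most $C\log\Lambda$.

For the negative part, note that (6) uses only properties 1 and 2 of Lemma B.1. By the packing bound, these also hold for the points $u_i=\pi(i)\in\mathbb R^m$. For this choice, $1+\|u_i-u_j\|^2\le C(1+d_{ij})$. Also $H_i(t_i)\ge h_i+\frac m2\log(t_i/2)$. So (6) at $t=t_i$ gives

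$$m\log(\sqrt{t_i}/r_i)\le|\log\nu_i-h_i|+\log(1+Q_i)+Cm .$$

The right side is nonnegative, and by part 1 its mean is at most $Cm\log\Lambda$. ∎

## Appendix D. The convex program

For $Z$ in $\mathbb R^q$ and $\beta\in(0,1]$, put

$$\kappa_i=\frac1n\sum_ke^{-d_{ik}},\qquad\psi=-\overline{\log\kappa},\qquad\gamma(\beta)=-\frac q2\log\big(\beta(1-\beta/4)\big).$$

Then $\mathcal L^\circ(Z)=\log n+\mathcal E(Z)-\psi$. We write $\operatorname{MI}$ for mutual information.

**Lemma D.1.** *Let $I$ be a uniform random index, and let $Y$ be any random variable on the same probability space. Let $\beta\in(0,1]$ and $c\in\mathbb R^q$ be functions of $Y$. Then*

$$\psi\le\operatorname{MI}(I;Y)+\mathbb E\big[\beta\|z_I-c\|^2\big]+\mathbb E\,\gamma(\beta).$$

*Proof.* We may assume that the right side is finite. Let $\varphi_v$ be the density of $N(0,vI_q)$. For real numbers $b_j$, put $\chi(\xi)=\sum_jb_je^{\mathrm i\langle\xi,z_j-c\rangle}$. A Gaussian integral gives $\int\varphi_\beta^2/\varphi_2=e^{\gamma(\beta)}$. By Cauchy–Schwarz,

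$$\Big(\sum_jb_je^{-\beta\|z_j-c\|^2/2}\Big)^2=\Big|\int\chi\varphi_\beta\Big|^2\le e^{\gamma(\beta)}\int|\chi|^2\varphi_2=e^{\gamma(\beta)}\sum_{j,k}b_jb_ke^{-d_{jk}}. \tag{7}$$

Let $\mu_j=\mathbb P(I=j\mid Y)$, and choose $b_j=\sqrt{\mu_j/(n\kappa_j)}$. Since $\mathbb E\sqrt{\mu_j\mu_k}\le1/n$,

$$\mathbb E\sum_{j,k}b_jb_ke^{-d_{jk}}\le\frac1{n^2}\sum_{j,k}\frac12\Big(\frac1{\kappa_j}+\frac1{\kappa_k}\Big)e^{-d_{jk}}=1 .$$

The sum on the left of (7) is the $\mu$-average of $(n\mu_j\kappa_j)^{-1/2}e^{-\beta\|z_j-c\|^2/2}$. Take logarithms and expectations in (7), and apply Jensen's inequality on both sides. This gives

$$\psi-\mathbb E\log(n\mu_I)-\mathbb E\big[\beta\|z_I-c\|^2\big]\le\mathbb E\,\gamma(\beta).$$

Finally, $\mathbb E\log(n\mu_I)=\operatorname{MI}(I;Y)$. ∎

*Proof of Theorem 3.7.* The function $d\mapsto-\frac q2\log(1+2d/q)$ is strictly convex. Log-sum-exp is convex and strictly increasing in each argument. So $\mathcal R_q$ is strictly convex. If the graph is connected, the bound $\mathcal R_q\ge\mathcal E$ makes the sublevel sets compact, and a unique minimizer exists.

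The random projection satisfies $\mathbb E\,d_{ik}=D_{ik}$ and $\mathbb E\,e^{-d_{ik}}=(1+2D_{ik}/q)^{-q/2}$. Jensen's inequality gives $\mathbb E\,\mathcal L^\circ(Z)\le\mathcal R_q(D)$. Hence $\inf\mathcal L^\circ\le\inf\mathcal R_q$.

For the two upper bounds, fix $Z$ in $\mathbb R^q$ and let $D=(d_{ij})$.

*First bound.* Put $a=q/2$ and $\theta=G/(1+G)$. Let $\omega$ be the Gamma law with shape $a$ and rate $a$, so that $\int e^{-sd}\,\omega(ds)=(1+d/a)^{-a}$. Put

$$\zeta_i=\frac1n\sum_j(1+\theta d_{ij}/a)^{-a}.$$

Let $(I,J,S)$ have law $n^{-2}\zeta_i^{-1}e^{-\theta sd_{ij}}\,\omega(ds)$. Then $I$ is uniform. Its relative entropy with respect to $\mathrm{unif}\otimes\mathrm{unif}\otimes\omega$ equals $-\overline{\log\zeta}-\theta\,\mathbb E[Sd_{IJ}]$. The chain rule therefore gives

$$-\overline{\log\zeta}\ge\theta\,\mathbb E[Sd_{IJ}]+\operatorname{MI}\big(I;(J,S)\big)+\operatorname{KL}(\operatorname{law}S\,\|\,\omega).$$

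Put $\Xi=\int e^{\theta\gamma(\min\{s,1\})}\,\omega(ds)$. By the Donsker–Varadhan inequality, the last term above is at least $\theta\,\mathbb E\,\gamma(\min\{S,1\})-\log\Xi$. Apply Lemma D.1 with $Y=(J,S)$, $c=z_J$ and $\beta=\min\{S,1\}$. Since $\theta\le1$, we obtain

$$-\overline{\log\zeta}\ge\theta\psi-\log\Xi .$$

To bound $\Xi$, use $e^{-s}\le1-s/4$ on $[0,1]$ and $\Gamma(a+1)\ge a^ae^{-a}$:

$$\Xi\le\frac{a^a}{\Gamma(a)}\int_0^1s^{a(1-\theta)-1}\,ds+\Big(\frac43\Big)^a\le\frac{2e^a}{1-\theta}.$$

It follows that

$$\mathcal R_q(\theta D)\le\mathcal L^\circ(Z)+(1-\theta)\big(\psi-\mathcal E(Z)\big)+\frac q2+\log\frac2{1-\theta}.$$

Since $\psi-\mathcal E(Z)\le G$, the excess over $\mathcal L^\circ(Z)$ is at most $q/2+\log(1+G)+2$.

*Second bound.* Put $T=\log(nq)$. The function $(1+2d/q)^{-q/2}$ is decreasing in $d$ and is at most $e^{-d+d^2/q}$. Considering $d\le T$ and $d>T$ separately, it is at most $e^{T^2/q}(e^{-d}+e^{-T})$. Since $\sum_ke^{-d_{ik}}\ge1$,

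$$\mathcal R_q(D)\le\mathcal L^\circ(Z)+\frac{T^2}q+\log\Big(1+\frac1q\Big).$$

Taking the infimum over $Z$ proves both bounds. ∎

## Appendix E. Homogeneous weights and sharpness

*Proof of Corollary 3.8.* Homogeneity makes $(p_{ij})$ symmetric. So the spectrum of $\Delta$ lies in $[0,2]$ and has mean $1$. Also, every function of $\Delta$ has constant diagonal. Let $M$ be the maximum in the statement. Taking $k=n-1$ shows that $M\ge1$.

For the lower bound, Shannon entropy dominates collision entropy, so

$$H_i(t)\ge-\log K_{2t}(i,i)=\log n-\log\operatorname{tr}K_{2t}.$$

Let $k$ attain $M$, and take $t=\Lambda/\lambda_{k+1}\ge1$. Then $\operatorname{tr}K_{2t}\le k+1$. Hence $h_i\ge\log(M/2)-\frac q2\log\Lambda$, and Theorem 3.3 applies.

For the upper bound, we use spectral embeddings as in [23]. For $t\in\mathcal T$, let $\Pi$ be the spectral projector onto the eigenvalues at most $1/t$, and let $k$ be its rank. The vectors $v_i^t=\sqrt{n/k}\,\Pi e_i$ have norm one. They satisfy

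$$\mathcal E(v^t)\le\frac2t,\qquad\sum_j\langle v^t_i,v^t_j\rangle^2=\frac nk\le Mt^{q/2}.$$

The last inequality uses $\lambda_{k+1}>1/t$ if $k<n$, and $M\ge1$ if $k=n$. So at most $4Mt^{q/2}$ indices $j$ satisfy $\|v_i^t-v_j^t\|\le1$.

Define $D_{ij}=2\sum_{t\in\mathcal T}t\|v^t_i-v^t_j\|^2$. This EDM satisfies the assumptions of Lemma A.2 with $\kappa=12\Lambda$ and $M_i=4M$. Indeed, for $t\le n^2$ one rounds $t$ down to $\mathcal T$, and for larger $t$ the counting bound is trivial. Part 1 of that lemma finishes the proof. ∎

*Proof of Proposition 3.9.* Let $W$ be the adjacency matrix of a 3-regular expander, with $n$ large and $\lambda_2\ge\lambda$ for an absolute constant $\lambda>0$.

By time $t$ the walk makes a Poisson$(t)$ number of jumps, each with three choices. So $H_i(t)\le\min\{Ct,\log n\}$ for $t\ge1$. Splitting at $t=\log n/(2C)$ and using $q\le\log n/\log\log n$, we get

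$$\overline h\le\log n-\frac q2\log\log n+Cq .$$

It remains to show that $\mathcal L(Z)\ge\log n-Cq$ for every $Z$. Let $\sigma^2$ be the mean squared distance of the $z_i$ from their mean. We use the Poincaré inequality $\mathcal E(u)\ge2\lambda\operatorname{Var}(u)$.

Since $\delta_j\le d_{ij}$ for $j\ne i$, and $(p_{ij})$ is symmetric,

$$\mathcal E(\sqrt\delta)\le\frac2n\sum_{i,j}p_{ij}(\delta_j-\delta_i)_+\le2\overline A .$$

Hence $\operatorname{Var}(\sqrt\delta)\le\overline A/\lambda$.

At least half of the points lie within $\sqrt2\,\sigma$ of the mean. Put $\varepsilon=3(4/n)^{1/q}\le12/\log n$. By a volume bound, at most $(3/\varepsilon)^q=n/4$ of those points have $\sqrt{\delta_i}>\varepsilon\sqrt2\,\sigma$. So at least a quarter of all points have $\sqrt{\delta_i}\le\varepsilon\sqrt2\,\sigma$. With the variance bound, this gives

$$\overline\delta\le4\varepsilon^2\sigma^2+9\overline A/\lambda.$$

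On the other hand, $2\lambda\sigma^2\le\mathcal E(Z)=\overline A+\overline\delta$. For large $n$ we conclude that $\beta\sigma^2\le\overline A$ for an absolute constant $\beta\in(0,1]$.

Lemma D.1, with $Y$ constant and $c$ the mean, gives $\psi\le\overline A+\gamma(\beta)$. Also $\sum_ke^{-d_{ik}}\le2e^{B_i}$, so $\overline B\ge\log(n/2)-\psi$. Therefore

$$\mathcal L(Z)=\overline A+\overline B\ge\log(n/2)-\gamma(\beta)\ge\log n-Cq .\qquad∎$$
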